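\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{prf}{\par\noindent{\bf Proof:~~}}{\hfill$\blacksquare$\par\smallskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The alphabet size of codes that correct most error sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies $(n,k)$ codes, $k\ge2$, that need only handle most error sets of a given size. For all but an $\eps$ fraction of the pairs consisting of a message and a set of $t\ge1$ coordinates, the message must be recovered whatever is written on the set. For erasures, such a relaxation is known to allow an alphabet whose size is independent of $n$. We show that for errors it does not. If $t=(n-k)/2$ and $\eps<1/4$ is fixed, then the minimum alphabet size is $\Theta(n)$ at every rate, for linear and non-linear codes alike. For $\eps\le1/32$, Bush's bound $q\ge n-k+1$ for MDS codes holds unchanged. When $k$ is fixed, the growth with $n$ persists for all $\eps<1/2-2^{-k}$ (all $\eps<1/2$ for linear codes) and disappears for $\eps>1/2$. For fixed $k$ and fixed $0<\eps<1/2-2^{-k}$, we determine the alphabet size up to a constant factor for every $t\le(n-k)/2$. We also show that the minimum alphabet size for $n-k\ge2$ erasures is $(1+o(1))/\eps$ as $\eps\to0$ and $\eps n\to\infty$.
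\end{abstract}

\section{Introduction}

A Maximum Distance Separable (MDS) code of length $n$ and dimension $k$ corrects any $n-k$ erasures and, when $n-k$ is even, any $(n-k)/2$ errors. The two guarantees are equivalent, and they require a large alphabet. For $2\le k\le n-2$, Bush \cite{B52} proved that its size satisfies
\begin{equation}\label{eq:bush}
q\ge n-k+1\qquad\text{and}\qquad q\ge k+1 .
\end{equation}
In a storage system, however, the nodes that fail may be random even when nothing can be assumed about what a failed node returns. It then suffices to handle most failure sets, and one may hope to use a smaller alphabet.

Gonen, Haviv, Langberg, and Sprintson \cite{GHLS20} and Gonen, Langberg, and Sprintson \cite{GLS21} showed that for erasures this hope is justified. With failure probability $\eps$, averaged over messages and erasure sets, an alphabet of size $O(k^2/\eps)$ suffices for every $n$. The paper \cite{GLS21} also translates between errors and erasures in the zero-error setting. It closes by remarking that its average-error results have counterparts for errors, but states no bound. We ask the question that this leaves: {\em how large must the alphabet be in order to correct arbitrary errors on most sets of $(n-k)/2$ coordinates?}

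In this work, we show that it must be as large, up to a constant factor, as that of an MDS code. Let $k\ge2$, and let the error sets have size $t=(n-k)/2\ge1$. For arbitrary encoders and decoders we prove the following.
\begin{itemize}
\item If $\eps\le1/32$, then $q\ge n-k+1$.
\item If $\eps\le1/2-2^{-k}-\gamma$ with $\gamma>0$, then $q\ge n-k-O_\gamma(1)$.
\item If $\eps<1/2$, then $q\ge k+1-2\eps(k+3)$.
\end{itemize}
At $\eps=0$ these give back \eqref{eq:bush}. For fixed $\eps<1/4$ they show that the minimum alphabet size is $\Theta(n)$ at every rate, and $(1+o(1))n$ when $k=o(n)$. For linear codes with $t=\Omega(n)$, both bounds in \eqref{eq:bush} hold up to an additive constant for every fixed $\eps<1/2$. The value $1/2$ cannot be raised in general, since for $\eps>1/2$ an alphabet of size $O_\eps(k^2)$ always suffices.

The difficulty is that a few violations of the MDS property cost almost nothing. Two codewords that agree on $k$ coordinates involve only two of the $q^k$ messages, and only the error sets that miss all $k$ coordinates. We therefore find many violations at once, spread evenly enough over messages and coordinates that the confusions they cause resemble a uniformly chosen message and error set.

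We then determine where averaging starts to help. Let $k$ and $0<\eps<1/2-2^{-k}$ be fixed. If $t$ is within $O(\log n)$ of $(n-k)/2$, averaging saves at most a constant factor. A bounded alphabet becomes possible exactly when $t$ falls short of $(n-k)/2$ by $\Omega(\sqrt n)$, whereas zero-error decoding requires a shortfall of $\Omega(n)$. To complete the comparison, we show that the minimum alphabet size for $n-k\ge2$ erasures is $\Theta(\min\{n,1/\eps\})$, and we find the leading constant when $\eps\to0$ and $\eps n\to\infty$.

Other models between random and worst-case errors have been studied. Rudra and Uurtamo \cite{RU10} consider the opposite of our setting, namely worst-case locations and random values. Brakensiek, Chen, Dhar, and Zhang \cite{BCDZ25} allow a mixture of random and worst-case values at worst-case locations. For erasures, the performance of random linear codes is well known, e.g., \cite{LPC10}, and the largest proportion of information sets of a {\em linear} code is studied in \cite{A24,EIL25}. Our contribution for erasures is the lower bound for all codes. We know of no earlier version of \eqref{eq:bush} for constant decoding error.

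The rest of the paper is organized as follows. Section~\ref{sec:pre} gives the model and the results of \cite{GHLS20,GLS21} from which we start. Section~\ref{sec:bounds} proves the lower bounds for general codes, and Section~\ref{sec:linear} sharpens them for linear codes. Section~\ref{sec:fewer} treats smaller error sets, and Section~\ref{sec:erasures} treats erasures. Section~\ref{sec:half} considers decoding error above $1/2$.

\section{Model and Preliminaries}
\label{sec:pre}

We follow the notation of \cite{GLS21}. The alphabet $F$ has size $q\ge2$, the complete $t$-uniform hypergraph on $[n]$ is $\kappa_{n,t}$, and $[x]_{pp}$ is the least prime power that is at least $x$. Extended Reed--Solomon codes are linear $(n,k)$ MDS codes over a field of size $[n-1]_{pp}$ \cite{MS77}. By the prime number theorem, $[x]_{pp}=(1+o(1))x$.

Given an encoder $C:F^k\to F^n$, we say that two messages {\em agree} on $S\subseteq[n]$ if their codewords do. The classes of this equivalence relation are the {\em $S$-classes}. There are at most $q^{|S|}$ of them.

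\subsection{Erasure correction with average error}

Here an edge $e$ is a set of surviving coordinates, and $C_e(m)$ is $C(m)$ with all other coordinates erased.

\begin{definition}[The $q_{\eps,k}$ parameter \cite{GLS21}]
For a hypergraph $G=([n],E)$, let $q_{\eps,k}(G)$ be the least $|F|$ for which some encoder $C:F^k\to F^n$ and decoder $D$ satisfy $D(C_e(m))=m$ for at least a $1-\eps$ fraction of the pairs $(m,e)\in F^k\times E$.
\end{definition}

\begin{theorem}[Alphabets independent of $n$, \cite{GHLS20,GLS21}]\label{thm:known}
For all $n\ge k$ and $0<\eps<1$, $q_{\eps,k}(\kappa_{n,k})=O(k^2/\eps)$. If $p$ is a prime power and $\eps=1/(p+1)$, then $q_{\eps,2}(\kappa_{n,2})\le p$.
\end{theorem}

\subsection{Error correction with average error}

Now an edge $e$ is a set of coordinates that may be corrupted. The word $C(m)\diamond_e v$ equals $v$ on $e$ and $C(m)$ elsewhere. In \cite{GLS21}, handling an error set means handling every $v$, and the average-error parameter is left to be defined by analogy. We keep this requirement and average over $m$ and $e$, as for erasures.

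\begin{definition}[The $p_{\eps,k}$ parameter]\label{def:p}
Let $G=([n],E)$, $C:F^k\to F^n$, and $D:F^n\to F^k$. Put $g_m(e)=1$ if
\[
D(C(m)\diamond_e v)=m\quad\text{for every }v\in F^n,
\]
and $g_m(e)=0$ otherwise. The {\em error} of $(C,D)$ is the fraction of pairs $(m,e)\in F^k\times E$ with $g_m(e)=0$. Let $p_{\eps,k}(G)$ be the least $|F|$ that admits a code with error at most $\eps$. Define $p_{\eps,k,lin}(G)$ in the same way, with $F$ a field, $C$ linear, and $D$ arbitrary.
\end{definition}

Thus $p_{0,k}$ is the parameter $p_k$ of \cite{GLS21}. The weaker requirement in which $v$ may not depend on $m$ is discussed in Section~\ref{sec:half}. In all statements about $\kappa_{n,t}$ we assume
\[
k\ge2,\qquad t\ge1,\qquad s:=n-k-2t+1\ge1 .
\]
The case $n=k+2t$ is the case $s=1$.

We use two standard facts. The first is the observation behind the passage from errors to erasures in \cite{GLS21}.

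\begin{lem}[Confusable pairs]\label{lem:conf}
If distinct messages $m,m'$ agree outside $e\cup e'$, then $g_m(e)+g_{m'}(e')\le1$.
\end{lem}
\begin{prf}
The word $y=C(m)\diamond_e C(m')$ also equals $C(m')\diamond_{e'}y$, and it cannot be decoded to both messages.
\end{prf}

The second is the count that underlies the Plotkin and Johnson bounds, also known as Corr\'adi's lemma \cite{J11}.

\begin{lem}[Average intersections]\label{lem:count}
Let $X_1,\dots,X_u$, $u\ge1$, be subsets of a set with at most $\omega$ elements. Suppose that their average size is $w$, and that $|X_i\cap X_{i'}|$ is at most $b$ on average over $i\ne i'$. Then
\[
u\,(w^2/\omega-b)\le w-b .
\]
\end{lem}
\begin{prf}
The sum $\sum_{i,i'}|X_i\cap X_{i'}|$ is at most $uw+u(u-1)b$. By Cauchy--Schwarz it is at least $(uw)^2/\omega$.
\end{prf}

\section{Bounds on the Alphabet Size}
\label{sec:bounds}

We prove two inequalities for codes with error $\eps$. The first is useful when $n-k$ is large and the second when $k$ is large.

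\subsection{A bound of Plotkin type}

Let $W$ be a set of $2t+r$ coordinates, $r\ge1$, and let $A\subseteq W$ have size $a\ge r$. Choose a uniform $r$-subset $R$ of $A$, and split $W\setminus R$ uniformly into two $t$-sets $e$ and $e'$. These two sets have the same distribution. Let $h_A$ be its density with respect to the uniform distribution on the $t$-subsets of $W$. In this subsection, $\Ex$ and $\Var$ refer to that uniform distribution, so $\Ex h_A=1$.

If distinct messages $m,m'$ agree on $A$ and outside $W$, then Lemma~\ref{lem:conf} gives
\begin{equation}\label{eq:link}
\Ex[g_mh_A]+\Ex[g_{m'}h_A]\le1 .
\end{equation}
A single $h_A$ may be far from constant. The following second moment calculation shows that an average of many of them, over disjoint sets, is close to constant.

\begin{lem}[Averaging over disjoint sets]\label{lem:var}
Let $A_1,\dots,A_\ell$ be disjoint $a$-subsets of $W$, and let $K=(1+r/a)^r-1$. Then
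\[
\Var(h_{A_1}+\dots+h_{A_\ell})\le\ell K .
\]
\end{lem}
\begin{prf}
For $0\le z<|W|$ put $f_z=\max\{0,1-t/(|W|-z)\}$. A uniform $t$-set misses a given set of $z$ coordinates with probability $f_0\cdots f_{z-1}$. The sequence $f_z$ is non-increasing, and $f_z>1/2$ for $z<r$.

For an $r$-set $R$, the function $h_R$ is the indicator of $e\cap R=\emptyset$ divided by $f_0\cdots f_{r-1}$. Hence, if $|R\cap R'|=i$,
\[
\Ex[h_Rh_{R'}]=\frac{f_r\cdots f_{2r-i-1}}{f_0\cdots f_{r-1}}
\le\frac1{f_{r-i}\cdots f_{r-1}}\le2^i .
\]
Now $h_A$ is the average of $h_R$ over the $r$-subsets of $A$. For disjoint $A,A'$ we get $\Ex[h_Ah_{A'}]\le1$, so the covariance is not positive. For a fixed $r$-subset $R$ of $A$ and a uniform one $R'$, the mean of $2^{|R\cap R'|}$ is
\[
\sum_{Z\subseteq R}\Pr[Z\subseteq R']\le\sum_{Z\subseteq R}(r/a)^{|Z|}=K+1 .
\]
Thus $\Var h_A\le K$, and the lemma follows.
\end{prf}

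\begin{lem}[Plotkin bound with decoding error]\label{lem:plotkin}
Suppose that a code for $\kappa_{n,t}$ has alphabet size $q$ and error at most $\eps$. Let $2\le j\le k$, $N=n-k+j$, and $r=N-2t$. For integers $a\ge r$ and $\ell\ge1$ put
\[
K=(1+r/a)^r-1,\qquad L=2\ell a+(a-1)q .
\]
If $N>L$, then
\begin{equation}\label{eq:plotkin}
1-2\eps\le\sqrt{K/\ell}+q^{1-j}\,\frac{N}{N-L}.
\end{equation}
\end{lem}
\begin{prf}
Choosing a uniform set $S$ of $k-j$ coordinates, and then a uniform $t$-set disjoint from it, produces a uniform $t$-set. We can therefore fix $S$ so that the error conditioned on $e\cap S=\emptyset$ is at most $\eps$. Let $W=[n]\setminus S$, which has size $N$, and let $\mu_m=\Ex g_m$. The average of $\mu_m$ over the messages is at least $1-\eps$.

A {\em link} consists of two distinct messages and an $a$-set $A\subseteq W$ such that the messages agree on $S\cup A$. Take a collection of links that is maximal subject to two conditions: each message lies in at most $\ell$ links, and the links containing any one message have disjoint sets $A$. Let $d_m$ be the number of links containing $m$, and let $U=\{m:d_m<\ell\}$.

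We first bound $|U|$. For $m\in U$, choose a set $W_m\subseteq W$ of $w=N-\ell a$ coordinates that lie in no link containing $m$. Put
\[
X_m=\{(i,C_i(m)):i\in W_m\}\subseteq W\times F ,
\]
where $C_i(m)$ is the $i$th symbol of $C(m)$. If distinct $m,m'\in U$ lie in the same $S$-class, then $|X_m\cap X_{m'}|\le a-1$, since otherwise a link could be added. As $w^2/N\ge N-2\ell a$, we have
\[
\frac{w^2}{Nq}-(a-1)\ge\frac{N-L}q .
\]
By Lemma~\ref{lem:count}, each $S$-class contains at most $qN/(N-L)$ members of $U$. Hence
\begin{equation}\label{eq:U}
|U|/q^k\le q^{1-j}N/(N-L).
\end{equation}

Let $H_m$ be the sum of $h_A$ over the links containing $m$. It has mean $d_m$ and, by Lemma~\ref{lem:var}, variance at most $\ell K$. Since $\Var g_m\le1/4$, Cauchy--Schwarz gives
\[
\Ex[g_mH_m]\ge d_m\mu_m-\tfrac12\sqrt{\ell K}.
\]
Summing \eqref{eq:link} over the links gives $\sum_m\Ex[g_mH_m]\le\frac12\sum_md_m$. Therefore
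\[
\sum_md_m(2\mu_m-1)\le q^k\sqrt{\ell K}.
\]
Also $\sum_m(\ell-d_m)(2\mu_m-1)\le\ell|U|$. Adding these two inequalities, dividing by $\ell q^k$, and using \eqref{eq:U} proves \eqref{eq:plotkin}.
\end{prf}

We apply the lemma under the condition
\begin{equation}\label{eq:adm}
0\le\eps\le\tfrac12-2^{-k}-\gamma,\qquad\gamma>0 .
\end{equation}
Any $\eps<1/4$ satisfies \eqref{eq:adm} for all $k\ge2$, with $\gamma=1/4-\eps$. Constants in $O_\gamma$, $\Omega_\gamma$, and $\Theta_\gamma$ depend only on $\gamma$.

\begin{proposition}[A lower bound for every $t$]\label{prop:allt}
Assume \eqref{eq:adm}, and let $x=(n-k)/s^2$. Then
\[
p_{\eps,k}(\kappa_{n,t})=\Omega_\gamma\Big(\min\Big\{\frac{n-k}s,\ x\ln(2+x)\Big\}\Big).
\]
\end{proposition}
\begin{prf}
Let $q=p_{\eps,k}(\kappa_{n,t})$, and note that $\gamma\le1/4$. In Lemma~\ref{lem:plotkin} take $j=\min\{k,\lceil\log_2(4/\gamma)\rceil\}$. Then $q^{1-j}\le2^{1-k}+\gamma/2$ and $r=s+j-1\le js$. Let $a=\lfloor\gamma N/(6q)\rfloor$. If $a<r$, then $q>\gamma N/(6js)$ and we are done.

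Otherwise take $\ell=q$. Then $L\le3aq\le\gamma N/2$, so the last term of \eqref{eq:plotkin} is at most
\[
q^{1-j}(1+\gamma)\le q^{1-j}+\gamma/2\le2^{1-k}+\gamma .
\]
Since $1-2\eps\ge2^{1-k}+2\gamma$, we obtain $K\ge\gamma^2q$. Consequently
\[
r^2/a\ge\ln(1+K)\ge\ln(1+\gamma^2q)\ge\gamma^2\ln(1+q).
\]
As $a\ge\gamma N/(12q)$, this gives $q\ge cx\ln(1+q)$ with $c=\gamma^3/(12j^2)=\Omega_\gamma(1)$. In particular $q\ge\max\{2,cx\}$, so $\ln(1+q)=\Omega_\gamma(\ln(2+x))$. Substituting this back completes the proof.
\end{prf}

\subsection{A bound of Hamming type}

Next we spend most of the errors on making a set of coordinates useless, and apply sphere packing to the other coordinates. A similar division of the errors appears in the babble-and-push attack for causal adversaries \cite{DJLS13}. Here it must be arranged so that the error set stays uniform.

\begin{lem}[Hamming bound with decoding error]\label{lem:hamming}
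Suppose that a code for $\kappa_{n,t}$ has alphabet size $q$ and error at most $\eps$. For $1\le\rho\le t$ and $N=n-2t+2\rho$,
\[
(1-2\eps)\sum_{i=0}^{\rho}\binom Ni(q-1)^i\le q^{N-k}.
\]
\end{lem}
\begin{prf}
Choose uniformly two disjoint sets $T,T'$ of size $t-\rho$, and a $\rho$-subset $I$ of $W=[n]\setminus(T\cup T')$. Each of $T\cup I$ and $T'\cup I$ is a uniform $t$-set. Let $\mathcal I_m$ be the family of those $I$ with
\[
g_m(T\cup I)=g_m(T'\cup I)=1,
\]
and let $\theta_m=|\mathcal I_m|/\binom N\rho$. By the union bound we can fix $T,T'$ so that the average of $\theta_m$ is at least $1-2\eps$.

Let $B_m$ consist of the words in $F^W$ that equal $C(m)$ on $W\setminus I$ for some $I\in\mathcal I_m$. For $i\le\rho$, a uniform $i$-subset of a uniform $\rho$-set is uniform. So at least a $\theta_m$ fraction of the $i$-subsets of $W$ lie inside members of $\mathcal I_m$, and
\[
|B_m|\ge\theta_m\sum_{i=0}^\rho\binom Ni(q-1)^i .
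\]
If $B_m$ meets $B_{m'}$, then $m$ and $m'$ agree outside $(T\cup I)\cup(T'\cup I')$ for some $I\in\mathcal I_m$ and $I'\in\mathcal I_{m'}$. Lemma~\ref{lem:conf} then forces $m=m'$. Hence $\sum_m|B_m|\le q^N$, as required.
\end{prf}

\subsection{Correcting $(n-k)/2$ errors}

\begin{theorem}[Bush's bounds with decoding error]\label{thm:main}
Let $n=k+2t$ and $q=p_{\eps,k}(\kappa_{n,t})$.
\begin{enumerate}
\item If $\eps\le1/32$, then $q\ge n-k+1$.
\item If \eqref{eq:adm} holds, then $q\ge n-k-O_\gamma(1)$.
\item If $\eps<1/2$, then $q\ge k+1-2\eps(k+3)$.
\end{enumerate}
\end{theorem}
\begin{prf}
For the first two items we take $j=a=r=2$ and $N=n-k+2$, so $K=3$.

1) Suppose that $q\le n-k$, that is, $N\ge q+2$. Choose $S$ and the links as in the proof of Lemma~\ref{lem:plotkin}, with $\ell=1$. This choice does not use the assumption $N>L$. The links now form a matching, and two unmatched messages in one $S$-class agree on at most one coordinate of $W$. By Lemma~\ref{lem:count} with $w=N$, $\omega=Nq$, and $b=1$, the number of unmatched messages in a class is at most
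\[
\frac{q(N-1)}{N-q}\le\frac{q(q+1)}2\le\frac34q^2 .
\]
So there are at least $q^k/8$ links. Consider a link with messages $m,m'$ and set $A$. A uniform $t$-subset of $W$ misses $A$ with probability $f_0f_1>1/4$. Conditioned on this event, $g_m+g_{m'}$ has mean at most $1$, by \eqref{eq:link}. Thus $(1-\mu_m)+(1-\mu_{m'})>1/4$. Summing over the links gives $\eps>1/32$.

2) Proposition~\ref{prop:allt} with $s=1$ gives $q=\Omega_\gamma(n-k)$. If $q<2/\gamma$, then $n-k=O_\gamma(1)$ and we are done. Assume $q\ge2/\gamma$, and take $\ell=\lceil12/\gamma^2\rceil$, so that $L=q+4\ell$. If $N\le L$ we are done again. Otherwise \eqref{eq:plotkin} gives
\[
2\gamma\le\frac\gamma2+\frac1q+\frac{L}{q(N-L)}\le\gamma+\frac{1+2\ell}{N-L}.
\]
Hence $N-q\le4\ell+(1+2\ell)/\gamma$.

3) Put $\theta=1-2\eps$. Lemma~\ref{lem:hamming} with $\rho=1$ reads $\theta(1+(k+2)(q-1))\le q^2$. Therefore
\[
\theta(k+2)\le q+1+\frac{1-\theta}{q-1}\le q+2-\theta ,
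\]
which rearranges to the claim.
\end{prf}

Together with the upper bound $[n-1]_{pp}$, the theorem answers our question.

\begin{corollary}[Averaging saves at most a constant factor]\label{cor:main}
Let $n=k+2t$ and assume \eqref{eq:adm}. Then both $p_{\eps,k}(\kappa_{n,t})$ and $p_{\eps,k,lin}(\kappa_{n,t})$ are $\Theta_\gamma(n)$. If $\gamma$ is fixed and $k=o(n)$, both are $(1+o(1))n$. If $k=2$, $\eps\le1/32$, and $n-1$ is a prime power, both equal $n-1$.
\end{corollary}

\section{Linear Codes}
\label{sec:linear}

In a linear code, one codeword of low weight creates a confusion for every message. This removes the term $2^{-k}$ from \eqref{eq:adm}. It also lets us reduce the loss in the third item of Theorem~\ref{thm:main} from order $k$ to order $k/t$.

\begin{theorem}[Bush's bounds for linear codes]\label{thm:linear}
Let $n=k+2t$, $\eps<1/2$, and $\lambda=(1-2\eps)^{-2}-1$. Then $q=p_{\eps,k,lin}(\kappa_{n,t})$ satisfies
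\[
q\ge n-k+1-6\lambda\quad\text{and}\quad q\ge(k+1)\Big(1-\frac{2\lambda}t\Big).
\]
\end{theorem}
\begin{prf}
Let $g(e)$ be the average of $g_m(e)$ over the messages. We use three observations. First, suppose that $C(m_0)$ is supported in $e\cup e'$ for some $m_0\ne0$. Averaging Lemma~\ref{lem:conf} over the pairs $(m,m+m_0)$ gives
\begin{equation}\label{eq:lin}
g(e)+g(e')\le1 .
\end{equation}
In particular $C$ is injective, since otherwise $g\le1/2$ everywhere.

Second, a random variable $X\in[0,1]$ with mean $\mu\ge1-\eps$ satisfies
\begin{equation}\label{eq:lambda}
\Var X\le\mu(1-\mu)\le\lambda\,(\mu-\tfrac12)^2 .
\end{equation}

Third, among any $q+2$ vectors in a two-dimensional space over $F$, some two are linearly dependent. So any list of such vectors contains disjoint dependent pairs that cover all but at most $q+1$ of its entries.

{\em The first bound.} Assume $q\le n-k$. Fix a set $S$ of $k-2$ coordinates such that the mean $\mu$ of $g$ over the $t$-subsets of $W=[n]\setminus S$ is at least $1-\eps$. There is a two-dimensional space of messages whose codewords vanish on $S$, and each coordinate in $W$ is a linear form on this space. We obtain $\ell\ge(n-k+1-q)/2$ disjoint pairs $A\subseteq W$, for each of which a nonzero codeword vanishes on $S\cup A$.

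Let $h$ be the average of $h_A$ over these pairs. Then $\Ex[gh]\le1/2$ by \eqref{eq:lin}, and $\Var h\le3/\ell$ by Lemma~\ref{lem:var}. Cauchy--Schwarz and \eqref{eq:lambda} give
\[
(\mu-\tfrac12)^2\le\Var g\cdot\Var h\le\lambda(\mu-\tfrac12)^2\cdot3/\ell .
\]
Hence $\ell\le3\lambda$, which proves the first bound.

{\em The second bound.} Assume $\Delta=k+1-q>0$. Now let $\mu$ and $\Var g$ refer to a uniform $t$-subset of $[n]$. For a set $Y$ of $2t-2$ coordinates and $i\notin Y$, let $\phi(Y,i)$ be the average of $g(T\cup\{i\})$ over the $(t-1)$-subsets $T$ of $Y$. Let $\phi(Y)$ be the average of $\phi(Y,i)$ over the $k+2$ choices of $i$, and put
\[
V(Y)=\sum_{i\notin Y}\big(\phi(Y,i)-\phi(Y)\big)^2 .
\]
We bound the mean of $V(Y)$, for uniform $Y$, from both sides.

Take a $2t\times n$ parity-check matrix of the code. Map $F^{2t}$ linearly onto $F^2$ so that the columns indexed by $Y$ go to zero. The images of the other columns contain disjoint dependent pairs that cover a set $P$ of at least $\Delta$ coordinates. For such a pair $\{i,i'\}$, the $2t$ columns indexed by $Y\cup\{i,i'\}$ do not span $F^{2t}$, so this set supports a nonzero codeword. Averaging \eqref{eq:lin} over the splits of $Y$ into halves gives $\phi(Y,i)+\phi(Y,i')\le1$.

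Thus $\phi(Y,i)$ averages at most $1/2$ over $i\in P$, and $V(Y)\ge\Delta\max\{0,\phi(Y)-\frac12\}^2$. Since $\phi(Y)$ has mean $\mu$, convexity yields
\begin{equation}\label{eq:Vlow}
\Ex_YV(Y)\ge\Delta\,(\mu-\tfrac12)^2 .
\end{equation}

For the upper bound we use the standard device of placing a random cube among the $t$-sets. Choose a uniform sequence of distinct coordinates $a_1,b_1,\dots,a_t,b_t$. For $\sigma\in\{\pm1\}^t$, let $e_\sigma$ contain $a_z$ when $\sigma_z=1$ and $b_z$ when $\sigma_z=-1$. Put $\beta_z=\Ex_\sigma[\sigma_zg(e_\sigma)]$. Bessel's inequality gives
\[
\textstyle\sum_z\beta_z^2\le\Ex_\sigma(g(e_\sigma)-\mu)^2 .
\]
Averaging over the sequence and using symmetry, we get $\Ex\beta_t^2\le(\Var g)/t$.

Let $Y=\{a_1,b_1,\dots,a_{t-1},b_{t-1}\}$. Conditioned on $Y$, $a_t$, and $b_t$, the mean of $2\beta_t$ is $\phi(Y,a_t)-\phi(Y,b_t)$. By Jensen's inequality,
\begin{align*}
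\Ex_YV(Y)&=\frac{k+1}2\,\Ex\big(\phi(Y,a_t)-\phi(Y,b_t)\big)^2\\
&\le2(k+1)\,\Ex\beta_t^2\le\frac{2(k+1)}t\Var g .
\end{align*}
With \eqref{eq:lambda} and \eqref{eq:Vlow}, this gives $\Delta\le2\lambda(k+1)/t$.
\end{prf}

For fixed $\eps<1/2$ and $t=\Omega(n)$, both bounds are within an additive constant of \eqref{eq:bush}. For small $t$, a loss of order $k/t$ does occur, up to rounding to a prime power. Let $z=\lfloor\eps n/t\rfloor$, which is less than $k$. Send $z$ message symbols uncoded, and protect the others by an $(n-z,k-z)$ MDS code. A uniform $t$-set meets the uncoded part with probability at most $\eps$, so
\[
p_{\eps,k,lin}(\kappa_{n,t})\le[n-z-1]_{pp}.
\]
When $\eps>0$ is fixed and $t=o(\sqrt n)$, we have $n-z-1=k-\Omega(k/t)$.

\section{Smaller Error Sets}
\label{sec:fewer}

We now allow $s=n-k-2t+1$ to grow. For fixed $k$, Proposition~\ref{prop:allt} is tight over the whole range of $t$.

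\begin{theorem}[The trade-off for fixed $k$]\label{thm:tradeoff}
Fix $k\ge2$ and $0<\eps<1/2-2^{-k}$. Uniformly over $1\le t\le(n-k)/2$, both $p_{\eps,k}(\kappa_{n,t})$ and $p_{\eps,k,lin}(\kappa_{n,t})$ are
\[
\Theta\Big(1+\min\Big\{\frac ns,\ \frac n{s^2}\ln\Big(2+\frac n{s^2}\Big)\Big\}\Big),
\]
whereas $p_{0,k}(\kappa_{n,t})=\Theta(n/s)$.
\end{theorem}
\begin{prf}
The lower bound for $\eps>0$ is Proposition~\ref{prop:allt}, since $n/k\le n-k\le n$. Put $d=n-2t$, so that $s\le d\le ks$. In a zero-error code, distinct messages agree on fewer than $d$ coordinates, by Lemma~\ref{lem:conf}. Apply Lemma~\ref{lem:count} to the $q^k$ codewords, viewed as subsets of $[n]\times F$. This gives $n/q-d\le n/q^k\le n/(2q)$, so $q\ge n/(2ks)$.

For the upper bounds, let $q\ge4k$ be a power of two. Encode a polynomial of degree less than $k$ by $n$ of its values, using each field element as an evaluation point at most $\lceil n/q\rceil$ times. Decode to a nearest codeword. If $q\ge n$, the code is MDS and has error zero. Otherwise, the set $A$ of all coordinates on which two given distinct messages agree has size at most $2kn/q\le n/2$.

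If $g_m(e)=0$, then for some $m'\ne m$ the set $e$ contains at least half of the coordinates on which $m$ and $m'$ differ. In terms of their agreement set $A$, this says
\begin{equation}\label{eq:fail}
|e\cap A|\le(|A|-d)/2 .
\end{equation}
This is impossible if $|A|<d$. Hence any $q>2kn/s$ gives error zero, which proves the bounds $O(n/s)$.

If $|A|\ge d$, the mean of $|e\cap A|$ is $|A|t/n\ge|A|/2-d/4$. By Hoeffding's inequality for sampling without replacement \cite{H63}, $|e\cap A|$ falls at least $\delta$ below its mean with probability at most $\exp(-2\delta^2/|A|)$. So \eqref{eq:fail} has probability at most $\exp(-d^2/(8|A|))$. A union bound over $m'$ shows that the error is at most
\[
q^k\exp\big(-s^2q/(16kn)\big).
\]
With $x=n/s^2$, this is at most $\eps$ for a power of two $q=O(1+x\ln(2+x))$.
\end{prf}

For fixed $k$, then, a bounded alphabet requires $s=\Omega(\sqrt n)$, and this suffices. When $k$ and $t$ are both linear in $n$, a bounded alphabet requires $s=\Omega(n)$, just as it does with zero error.

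\begin{proposition}[Constant rate]\label{prop:rate}
Fix $\eps<1/2$ and $\alpha>0$. If $k,t\ge\alpha n$, then $q=p_{\eps,k}(\kappa_{n,t})$ satisfies $q\log q=\Omega(n/s)$.
\end{proposition}
\begin{prf}
Let $\rho=\lfloor\alpha n/(4q)\rfloor\le t$. If $\rho\ge1$, apply Lemma~\ref{lem:hamming}. Here $N-k=s-1+2\rho$ and
\[
\binom N\rho(q-1)^\rho\ge\big(4q(q-1)\big)^\rho\ge2^\rho q^{2\rho}.
\]
Hence $(1-2\eps)2^\rho\le q^{s-1}$, which also holds if $\rho=0$. It follows that $\alpha n/(4q)<\rho+1=O(s\log q)$.
\end{prf}

\section{Comparing Error and Erasure Correcting Codes}
\label{sec:erasures}

For $n=k+2t$ and $\eps=0$, the parameters $p_{\eps,k}(\kappa_{n,t})$ and $q_{\eps,k}(\kappa_{n,k})$ coincide. To see how they separate as $\eps$ grows, we replace the bound $O(k^2/\eps)$ of Theorem~\ref{thm:known} by matching bounds. The upper bound is the usual calculation for random linear codes.

\begin{theorem}[The alphabet size for erasures]\label{thm:erasure}
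For $2\le k\le n-2$ and $0<\eps<1$,
\[
\frac1{\eps+2/n}-30\le q_{\eps,k}(\kappa_{n,k})\le\big[\min\{1/\eps,\,n-1\}\big]_{pp}.
\]
In particular, uniformly in $k$, the parameter is $\Theta(\min\{n,1/\eps\})$, and it is $(1+o(1))/\eps$ when $\eps\to0$ and $\eps n\to\infty$.
\end{theorem}
\begin{prf}
For a $k$-set $e$, write the number of $e$-classes as $(1-\delta(e))q^k$. The best decoder fails on $e$ with probability exactly $\delta(e)$.

For a uniformly random linear encoder, let $Z$ be the number of messages whose codewords vanish on $e$. Then $\Ex Z<2$. As $Z$ is a power of $q$, we have $\delta(e)=1-1/Z\le(Z-1)/q$. So some linear code has error below $1/q$. Together with Reed--Solomon codes, this proves the upper bound.

For the lower bound we may assume $\eps\le1/16$. Take a code in which $\delta(e)$ averages at most $\eps$, and put
\[
N=\max\{k,n-k\}+2,\qquad\beta=1-4\eps-1/q\ge1/4 .
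\]
We construct $N$ sets $X_i$, inside a set with at most $q^{k+2}$ elements, such that
\begin{itemize}
\item[(a)] their average size is between $\beta q^{k+1}$ and $q^{k+1}$;
\item[(b)] their average pairwise intersection is at most $\eps q^{k+1}$.
\end{itemize}

{\em The case $N=n-k+2$.} Fix a set $S$ of $k-2$ coordinates such that $\delta_{ii'}=\delta(S\cup\{i,i'\})$ averages at most $\eps$ over distinct $i,i'\notin S$. Form a set $M$ of messages by trimming every $S$-class with more than $q^2$ members down to $q^2$. For $i\notin S$, form $M_i$ by trimming every $(S\cup\{i\})$-class with more than $q$ members down to $q$. For every $i'$, each of $|M|$ and $|M_i|$ is at least the number of $(S\cup\{i,i'\})$-classes. So $|M\cap M_i|$ averages at least $(1-2\eps)q^k$.

Let $X_i$ be the set of ordered pairs of distinct messages in $M\cap M_i$ that agree on $S\cup\{i\}$. All these pairs are pairs from $M$ that agree on $S$, of which there are at most $q^{k+2}$. By Cauchy--Schwarz and the trimming,
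\[
|M\cap M_i|^2/q^{k-1}-q^k\le|X_i|\le q^{k+1},
\]
and (a) follows by convexity. An $(S\cup\{i,i'\})$-class with $z$ members has at most $\min\{z,q\}$ members in $M_i$. It therefore contributes at most $q(z-1)$ pairs to $X_i\cap X_{i'}$. The numbers $z-1$ sum to $\delta_{ii'}q^k$, which gives (b).

{\em The case $N=k+2$.} Fix a set $W$ of $k+2$ coordinates such that $\delta_{ii'}=\delta(W\setminus\{i,i'\})$ averages at most $\eps$ over distinct $i,i'\in W$. Let $P\subseteq F^W$ be the projection of the code, so $|P|\le q^k$. For $i\in W$, let $X_i$ consist of the words of $F^W\setminus P$ that differ from some word of $P$ only in coordinate $i$. Then $|X_i|=qc_i-|P|$, where $c_i$ is the number of $(W\setminus\{i\})$-classes. As $(1-\delta_{ii'})q^k\le c_i\le q^k$, we get (a).

Partition $F^W$ into $q\times q$ grids by fixing all coordinates other than $i,i'$. A grid that misses $P$ also misses $X_i$. A grid with $z\ge1$ points of $P$ contains at most $\min\{z,q\}^2-z\le q(z-1)$ points of $X_i\cap X_{i'}$. There are $(1-\delta_{ii'})q^k$ grids of the latter kind, so their numbers $z-1$ sum to at most $\delta_{ii'}q^k$. This gives (b).

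In both cases Lemma~\ref{lem:count} yields $\beta^2/q\le\eps+1/N$. Put $y=1/(\eps+1/N)$, so that $q\ge\beta^2y$ and $\eps y\le1$. If $q=2$, then $y\le32$. If $q\ge3$, then
\[
q\ge y(1-8\eps-2/q)\ge y(1-2/q)-8,
\]
so $y\le q+10+20/(q-2)$. Thus $y\le q+30$ in all cases, and $N\ge n/2$ completes the proof.
\end{prf}

By Corollary~\ref{cor:main} and Theorem~\ref{thm:erasure}, we obtain the following.

\begin{corollary}[Gap between errors and erasures]
For $n=k+2t$ and $0<\eps\le1/5$, with absolute implied constants,
\[
\frac{p_{\eps,k}(\kappa_{n,t})}{q_{\eps,k}(\kappa_{n,k})}=\Theta(1+\eps n).
\]
\end{corollary}

\section{Average error $\eps>1/2$}
\label{sec:half}

Our lower bounds for errors pair up confusable situations, and so say nothing once $\eps>1/2$. In that range the dependence on $n$ does disappear.

\begin{proposition}[Analog of Theorem~\ref{thm:known} for large error]\label{prop:half}
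For $1/2<\eps<1$ and all $n\ge k+2t$,
\[
p_{\eps,k,lin}(\kappa_{n,t})=O_\eps(k^2).
\]
\end{proposition}
\begin{prf}
Let $\eta=\eps-1/2$ and $L=\lceil8k^2/\eta^2\rceil$. If $n\le4L/\eta$, use an MDS code of length $n$. Otherwise place an $(L,k)$ MDS code on the coordinates $[L]$ and zeros elsewhere. Decoding succeeds whenever $2|e\cap[L]|\le L-k$.

Generate $e$ as follows. Take a uniform matching of $\lfloor n/2\rfloor$ pairs in $[n]$, pick one element of each pair at random, and let $e$ be a uniform $t$-subset of the picked elements. Let $Z$ be the number of pairs with exactly one element in $[L]$. An element of $[L]$ fails to lie in such a pair with probability at most $L/n$. By Markov's inequality, $\Pr[Z<L/2]\le2L/n\le\eta/2$.

Given the matching, $2|e\cap[L]|\le L+\Sigma$, where $\Sigma$ is a sum of $Z$ independent uniform signs. The sum is symmetric and takes each value with probability at most $1/\sqrt Z$. For $Z\ge L/2$ we get
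\[
\Pr[\Sigma>-k]\le1/2+k/\sqrt Z\le1/2+\eta/2 .
\]
The total error is at most $1/2+\eta=\eps$.
\end{prf}

Consequently, for fixed $k$ and $n=k+2t\to\infty$, linear codes pass from alphabets of size $(1+o(1))n$ to bounded alphabets at $\eps=1/2$. For general codes we have located this change only between $1/2-2^{-k}$ and $1/2$. We leave open whether it occurs exactly at $1/2$, and also how the constants in Theorem~\ref{thm:tradeoff} depend on $k$.

We note finally that the lower bounds rely on Definition~\ref{def:p} allowing the error values to depend on the message. Suppose instead that $e$ and $v$ are fixed before $m$ is drawn, with $n=k+2t\ge20k$. Take a Reed--Solomon code of length $20k$ and repeat its coordinates as evenly as possible, so that distinct codewords agree in fewer than $n/10<t/3$ places. Another codeword that is at least as close to $C(m)\diamond_e v$ as $C(m)$ must agree with $C(m)$ somewhere, and must agree with $v$ on more than $2t/3$ coordinates of $e$. At most one codeword has the second property, and it has the first with probability at most $20k/q$. An alphabet of size $O(k/\eps)$ therefore suffices under this weaker requirement.

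\end{document}
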